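# Mini-batch stochastic smoothing with near-optimal iteration and sample complexity for every singular value profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained convex stochastic composite problems whose nonsmooth part has a max structure with a linear operator $A$. The mini-batch stochastic Nesterov's smoothing method reaches an expected duality gap $\epsilon$ with $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-3})$ samples. Accelerated methods reach accuracy $\epsilon$ with $O(\epsilon^{-1})$ iterations and $O(\epsilon^{-2})$ samples. Under the same oracle assumption, we give a method that uses $\tilde O(\epsilon^{-2})$ samples and $\tilde O(\min_k\{k+1+s_{k+1}/\epsilon\}+\sqrt{L_f/\epsilon})$ iterations. Here $s_1\ge s_2\ge\cdots$ are the singular values of $A$, and $L_f$ is the smoothness constant of the smooth part. The bounds are dimension-free, all queries are feasible, and $A$ need not be known. A lower bound shows that the iteration count is optimal up to logarithmic factors for every singular value profile.

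**Keywords:** Stochastic composite optimization · Mini-batch · Smoothing · Singular values · Oracle complexity

## 1 Introduction

This paper concerns the problem
$$\psi^*:=\min_{x\in X}\{\psi(x):=f(x)+h(x)\},\qquad h(x)=\max_{u\in U}\{\langle Ax,u\rangle-Q(u)\}.\tag{1}$$
The set $X\subset\mathbb R^n$ is compact and convex, and $f$ is convex with an $L_f$-Lipschitz gradient on $X$. The set $U$ is a bounded closed convex subset of a Euclidean or Hilbert space, $A$ is linear, and $Q$ is continuous and convex.

Let $\omega:U\to[0,\Omega]$ be continuous and $\sigma_\omega$-strongly convex. For $\mu>0$, Nesterov's smoothing [12] replaces $\psi$ by
$$\psi_\mu=f+h_\mu,\qquad h_\mu(x)=\max_{u\in U}\{\langle Ax,u\rangle-Q(u)-\mu\omega(u)\}.\tag{2}$$
We also fix $x_0\in X$ and a prox-function $d$ with $\frac{\sigma_d}2\|x-x_0\|^2\le d(x)\le D$ on $X$.

The objective is accessed through a stochastic oracle ($\mathcal{SO}$). Given $x\in X$ and $\mu$, it draws an independent sample $\xi$ and returns a vector $\nabla\Psi_\mu(x,\xi)$.

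**Assumption 1.** For all $\mu>0$ and $x\in X$,
$$E[\nabla\Psi_\mu(x,\xi)]=\nabla\psi_\mu(x),\qquad E\|\nabla\Psi_\mu(x,\xi)-\nabla\psi_\mu(x)\|^2\le\sigma^2.$$

An *iteration* is one mini-batch, that is, a group of calls whose inputs are fixed before any of their answers is seen.

Robust stochastic approximation [10] needs $O(\epsilon^{-2})$ calls, and this order cannot be reduced [11]. Wang, Zhang, Wang and Shao [14] introduced the mini-batch stochastic Nesterov's smoothing (MSNS) method for (1). Their main theorem gives an expected duality gap $\epsilon$ after
$$O\Big(\frac{\|A\|^2D\Omega}{\sigma_d\sigma_\omega\epsilon^2}+\frac{L_fD}{\sigma_d\epsilon}\Big)$$
iterations with batches of size $O(1/\epsilon)$. Lan's accelerated method [7], applied to (2), reaches accuracy $\epsilon$ with $O(1/\epsilon)$ iterations and $O(\epsilon^{-2})$ calls. So does the SSAG method of Wang and Zhang [13]. We know of no better dimension-free iteration bound in the literature under Assumption 1.

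Faster rates are available in other settings. With exact oracles, spectral decay has been exploited by Liu et al. [8] and by Karmarkar, O'Carroll and Sidford [5]; see also [6]. Theorem 1.5 of [5] solves composite games on Euclidean balls with $O(\epsilon^{-p/(p+1)})$ exact products with $A$ and $A^T$ when the Schatten $p$-norm of $A$ is bounded. With noisy gradients, Carmon et al. [2] improved randomized smoothing [3] to $\tilde O(n^{1/3}\epsilon^{-2/3})$ iterations, using Gaussian queries that leave the feasible set. Stochastic cutting planes [9] use $\tilde O(n\epsilon^{-2})$ calls under bounded variance.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, padded with zeros, and put
$$N_*=\min_{k\ge0}\Big\{k+1+\sqrt{\frac{L_fD}{\sigma_d\epsilon}}+\frac{s_{k+1}}{\epsilon}\sqrt{\frac{D\Omega}{\sigma_d\sigma_\omega}}\Big\}.\tag{3}$$
We propose a randomly weighted smoothing (RWS) method that attains an expected duality gap $\epsilon$ with $\tilde O(N_*)$ iterations and $\tilde O(\epsilon^{-2})$ calls. We also show that order $N_*$ iterations are necessary. The notation $\tilde O$ hides logarithmic factors, none of which involves $n$.

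Taking $k=0$ in (3) gives the accelerated rate, and any polynomial decay of the $s_i$ improves its exponent. For $f=0$ and $s_i\le i^{-a}$ with $a>0$, the bounds compare as follows, up to logarithms.

| Method | Iterations | Calls |
|---|---|---|
| MSNS [14] | $\epsilon^{-2}$ | $\epsilon^{-3}$ |
| Accelerated smoothing [7, 13] | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| Carmon et al. [2] | $n^{1/3}\epsilon^{-2/3}$ | $n^{1/3}\epsilon^{-2/3}+\epsilon^{-2}$ |
| RWS | $\epsilon^{-1/(1+a)}$ | $\epsilon^{-2}$ |

As in [2, 3], and unlike in MSNS, a batch may contain different points. We borrow the reweighting of Gaussian samples from [2], the separation of an approximate proximal step from its gradient estimate from [1], and the alternation between making progress and learning a direction from [5]. The new device is to randomize the *weights of the earlier iterates*. This smoothing stays inside $X$, and convexity alone bounds its cost, however large the leading singular values are.

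Section 2 collects auxiliary facts. Section 3 presents the method, its analysis and the lower bound. Section 4 treats a support vector machine (SVM) model.

## 2 Preliminaries

The dual function of (1) is $\phi(u)=\min_{x\in X}\{f(x)+\langle Ax,u\rangle-Q(u)\}$, and $\phi(u)\le\psi^*$ on $U$. Let $u_\mu(x)$ be the maximizer in (2). By Theorem 1 of [12], $h_\mu$ is convex and continuously differentiable, with $\nabla h_\mu(x)=A^Tu_\mu(x)$. Clearly $h_\mu\le h\le h_\mu+\mu\Omega$. Set
$$R^2=\frac{8D}{\sigma_d},\qquad G^2=\sigma^2+\Big(\max_{X}\|\nabla f\|+\sup_{u\in U}\|A^Tu\|\Big)^2.$$
Then $X$ has diameter at most $R$, and $E\|\nabla\Psi_\mu(x,\xi)\|^2\le G^2$. For a fixed $\mu$, write
$$F=\psi_\mu-\min_X\psi_\mu,\qquad l_q(x)=F(q)+\langle\nabla F(q),x-q\rangle.$$

**Lemma 1.** Let $\hat x,q_1,q_2,\ldots$ be finitely many points of $X$, let $\pi$ be a probability vector, and put $\hat u=\sum_i\pi_iu_\mu(q_i)$. Then
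$$0\le\psi(\hat x)-\phi(\hat u)\le\mu\Omega+\Delta,\qquad \Delta:=F(\hat x)-\min_{x\in X}\sum_i\pi_il_{q_i}(x).$$

*Proof.* This is the argument of [12]. Since $f$ is convex and $\omega\ge0$,
$$l_q(x)+\min_X\psi_\mu\le f(x)+\langle Ax,u_\mu(q)\rangle-Q(u_\mu(q)).$$
Average over the $q_i$, use the convexity of $Q$, and minimize over $x$. Then apply $\psi\le\psi_\mu+\mu\Omega$. ∎

**Lemma 2.** Let $\mathcal H_k$ be the span of the first $\min\{k,n\}$ right singular vectors of $A$, and let $\lambda=L_f+s_{k+1}^2/(\mu\sigma_\omega)$. For $p,q\in X$ and $\delta=\nabla F(p)-\nabla F(q)$,
$$\operatorname{dist}(\delta,\mathcal H_k)^2\le2\lambda^2\|p-q\|^2+2\lambda\langle\delta,p-q\rangle.\tag{4}$$

*Proof.* Put $u=u_\mu(p)-u_\mu(q)$. Then $\operatorname{dist}(\delta,\mathcal H_k)\le L_f\|p-q\|+s_{k+1}\|u\|$. Strong concavity in (2), applied at both maximizers, and monotonicity of $\nabla f$ give
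$$\mu\sigma_\omega\|u\|^2\le\langle A^Tu,p-q\rangle\le\langle\delta,p-q\rangle.$$
Square the first bound and insert the second. ∎

The next lemma is a variant of a standard determinant argument in online learning; see [4]. We write $\|y\|_M^2=y^TMy$.

**Lemma 3.** Let $M_i=I+\sum_{j\le i}y_jy_j^T$, and suppose that $\|y_i\|^2_{M_{i-1}^{-1}}\ge\alpha>0$ for $i=1,\ldots,K$. Then every subspace $\mathcal H$ satisfies
$$K\ln(1+\alpha)\le\dim\mathcal H\cdot\ln\Big(1+\sum_i\|y_i\|^2\Big)+\sum_i\operatorname{dist}(y_i,\mathcal H)^2.$$

*Proof.* The matrix determinant lemma gives $\det M_K\ge(1+\alpha)^K$. Take an orthonormal basis adapted to $\mathcal H$ and $\mathcal H^\perp$, and bound $\det M_K$ by the product of its diagonal entries. Use $\ln(1+x)\le x$ for the entries belonging to $\mathcal H^\perp$. ∎

Finally, weighted points are represented in the convex cone $\mathcal K=\{a(1,w):a>0,\ w\in X\}$. For $v=a(1,w)$, put $[v]=w$ and $\Phi(v)=aF(w)$. The perspective function $\Phi$ is convex and positively homogeneous, hence subadditive.

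## 3 Randomly Weighted Smoothing Method

We first describe and analyze a single *run*. Substituting $x=x_0+Rx'$ and dividing the objective by $GR$, we may assume that
$$x_0=0,\qquad \operatorname{diam}X\le1,\qquad E\|\nabla\Psi_\mu(x,\xi)\|^2\le1.$$
Then $\|\nabla F\|\le1$ and $0\le F\le1$. Inequality (4) remains valid with $\lambda R/G$ in place of $\lambda$. Up to the end of Proposition 2, $\lambda$ denotes this rescaled value.

A run takes an integer $N\ge1$ and a tolerance $\eta\in(0,\frac12]$. With a sufficiently large absolute constant $C_0$, set
$$\kappa=\lceil C_0\ln(2N/\eta)\rceil,\quad T=4\kappa^6N,\quad c=\frac1{\sqrt{8\kappa}},\quad r=\frac{\kappa^6}{T^{3/2}},\quad\theta=\frac\eta T.$$
Let $m\ge1$ be the least power of two with $m\ge\kappa^{16}/(T\eta^2)$. These choices give
$$\nu:=\frac{\kappa^2}{T^2\eta^2m}\le\frac1{\kappa^{14}T},\qquad\frac r{\sqrt m}\le\frac\theta{\kappa^2},\qquad2(T+1)e^{-\kappa}\le\eta.\tag{5}$$
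The logarithms of $T,m,\eta,r,\nu$ are $O(\kappa)$ in absolute value. In the analysis of a run, the constants in $O(\cdot)$ are absolute and independent of $C_0$.

The state consists of a point $z\in X$, a number $\Gamma$, a vector $S\in\mathcal K$, a matrix $V$ with $n+1$ rows, and an $n\times n$ matrix $M\succeq I$. Initially $z=0$, $\Gamma=\eta$, $S=(2\eta,0)$ and $M=I$, and $V$ has the single column $(\eta,0)$. Define
$$Z(\beta)=S+V\chi(\beta),$$
where $\chi$ clips every coordinate to $[-1,1]$. Each random vector $\beta$ below is drawn independently from $\mathcal N(0,c^2I)$. We write $\Pi_X$ for the projection onto $X$ and $\operatorname{av}_j$ for $\frac1m\sum_{j=1}^m$.

The run repeats the following *cycle* at most $T$ times.

1. **Sample.** Put
$$W=c^2VV^T+r^2\Gamma\operatorname{diag}(0,M^{-1}),\qquad\bar a=\min\{\Gamma,\kappa\sqrt\Gamma/T\}.$$
Draw $\beta_1,\ldots,\beta_m$. In one batch, call the $\mathcal{SO}$ at the points $[Z(\beta_j)]$ and obtain $g_1^0,\ldots,g_m^0$.

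2. **Reuse the batch.** For $j=1,\ldots,m$, compute
$$w_j=\Pi_X\Big(z-\frac2{\eta j}\sum_{i<j}a_ig_i\Big),\qquad a_j=\min\big\{\bar a,\ 1/\|(1,w_j)\|_{W^{-1}}\big\},$$
$$v_j=a_j(1,w_j),\qquad b_j=c^2V^TW^{-1}v_j,\qquad(0,e_j)=v_j-Vb_j,$$
$$g_j=\exp\Big(\frac{2\langle b_j,\beta_j\rangle-\|b_j\|^2}{2c^2}\Big)g_j^0.$$
Define $p_j(\beta)=[Z(\beta)+v_j]$ and $q_j(\beta)=[Z(\beta+b_j)]$.

3. **Search.** A *probe* of $j$ draws $\beta$. If $\|\beta\|_\infty\le\frac12$, it returns the output of the $\mathcal{SO}$ at $p_j(\beta)$ minus its output at $q_j(\beta)$. Otherwise it returns $0$.
Start with $\mathcal I=\{1,\ldots,m\}$. While $|\mathcal I|>1$, split $\mathcal I$ into equal halves and make $m/|\mathcal I|$ probes of each $j\in\mathcal I$ in one batch. Keep the half with the larger average of $\langle\text{probe of }j,e_j\rangle$. When one index $j^*$ remains, let $\hat\delta$ be the average of $m$ new probes of $j^*$.

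4. **Reject.** If $\langle\hat\delta,e_{j^*}\rangle>\theta$, put $y=r\sqrt\Gamma\,\hat\delta/\langle\hat\delta,e_{j^*}\rangle$, replace $M$ by $M+yy^T$, and end the cycle.

5. **Accept.** Otherwise, draw $\beta_1',\ldots,\beta_m'$. In one batch, call the $\mathcal{SO}$ at $q_j'=q_j(\beta_j')$ and obtain $g_j'$. Draw $J$ uniformly from $\{1,\ldots,m\}$, append the column $v_J/3$ to $V$, and update
$$z^+=\Pi_X\big(z-\eta^{-1}\operatorname{av}_ja_jg_j'\big),\quad S^+=S+\tfrac13\big(v_J+\operatorname{av}_jv_j\big),\quad\Gamma^+=\Gamma+\tfrac13\operatorname{av}_ja_j.$$
If $\Gamma^+\ge1$, the run stops and is *successful*.

A successful run returns $\hat x=[S]$ and the points $q_j'$ of all accepted cycles, with probabilities proportional to their weights $a_j$. These define $\hat u$ and $\Delta$ as in Lemma 1.

The scheme is well defined. The first column of $V$ makes $W$ positive definite, and $v_j-Vb_j=r^2\Gamma\operatorname{diag}(0,M^{-1})W^{-1}v_j$ has first coordinate zero. Moreover,
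$$Z(\beta)=(2+\chi_0)(\eta,0)+\sum_{\text{accepted }i}\Big(\tfrac13\operatorname{av}_jv_j^{(i)}+\tfrac{1+\chi_i}3v_J^{(i)}\Big),\tag{6}$$
where the $\chi_i\in[-1,1]$ are the coordinates of $\chi(\beta)$. Hence $Z(\beta)$ always lies in $\mathcal K$ and has first coordinate at least $\Gamma$. In particular, every query is in $X$.

Throughout, $\Gamma<1$ at the start of a cycle and $\Gamma^+\le\frac43\Gamma$. The definition of $W$ gives
$$\frac{\|b_j\|^2}{c^2}+\frac{\|e_j\|_M^2}{r^2\Gamma}=\|v_j\|^2_{W^{-1}}\le1,$$
so that
$$\|b_j\|\le c,\qquad\|e_j\|\le\|e_j\|_M\le r\sqrt\Gamma\le r.\tag{7}$$

Let $\mathcal C$ be the event $\|\beta\|_\infty\le\frac12$. The analysis uses
$$P=E_\beta\Phi(Z(\beta)),\qquad l_j=E_\beta\,l_{q_j(\beta)},\qquad\bar l=\operatorname{av}_ja_jl_j,$$
$$\delta_j=E_\beta\big[\mathbf 1_{\mathcal C}\big(\nabla F(p_j(\beta))-\nabla F(q_j(\beta))\big)\big].$$

**Lemma 4.** In an accepted cycle,
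$$\tfrac32(E_JP^+-P)\le\operatorname{av}_j\big(a_jl_j(w_j)+\langle\delta_j,e_j\rangle+2\eta a_j\big).\tag{8}$$
In every cycle and for every $j$, we have $\langle\delta_j,e_j\rangle\ge0$ and
$$r^2\Gamma\operatorname{dist}(\delta_j,\mathcal H_k)^2\le2(\lambda r^2)^2+2\lambda r^2\langle\delta_j,e_j\rangle.\tag{9}$$

*Proof.* Abbreviate $Z=Z(\beta)$, $p=p_j(\beta)$, $q=q_j(\beta)$ and $\delta=\nabla F(p)-\nabla F(q)$. On $\mathcal C$, neither $\beta$ nor $\beta+b_j$ is clipped, so $Z+v_j=Z(\beta+b_j)+(0,e_j)$. If $\gamma\ge\Gamma$ is the first coordinate of this vector, then $p-q=e_j/\gamma$. Thus $\langle\delta,e_j\rangle\ge0$, and (4) and (7) give
$$\operatorname{dist}(\delta,\mathcal H_k)^2\le2\lambda^2r^2/\Gamma+2\lambda\langle\delta,e_j\rangle/\Gamma.$$
Jensen's inequality yields (9).

Convexity gives $F(p)\le l_q(p)+\langle\delta,p-q\rangle$. Since $l_q$ is affine and $l_q\le F$, on $\mathcal C$ we obtain
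$$\Phi(Z+v_j)\le\gamma l_q(p)+\langle\delta,e_j\rangle\le\Phi(Z)+a_jl_q(w_j)+\langle\delta,e_j\rangle.$$
Outside $\mathcal C$, subadditivity gives
$$\Phi(Z+v_j)\le\Phi(Z)+a_jF(w_j)\le\Phi(Z)+a_j(l_q(w_j)+2).$$
The complement of $\mathcal C$ has probability at most $2(T+1)e^{-1/(8c^2)}\le\eta$. Hence $E_\beta\Phi(Z+v_j)-P$ is at most the $j$-th term on the right of (8).

By (6), the new random vector is a convex combination of $Z$, the vectors $Z+v_j$, and $Z+v_J$. The coefficients are $(1-\chi')/3$, $1/(3m)$ each, and $(1+\chi')/3$, where $\chi'$ is a new independent variable with mean zero. Convexity of $\Phi$ and averaging over $\chi'$ and $J$ give (8). ∎

Acceptance depends on the noise in Steps 1–3. We therefore bound the errors of these steps by nonnegative variables, whose expectations can only decrease when rejected cycles are left out. In the next two lemmas, expectations are conditional on the history before the cycle.

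**Lemma 5.** There is a random variable $\rho_1\ge0$ with $E\rho_1=O(1/T)$ such that, for all $x\in X$,
$$\frac1\eta\operatorname{av}_ja_jl_j(w_j)+\frac18\operatorname{av}_j\|w_j-z\|^2\le\frac{\bar l(x)}\eta+\frac5{16}\|x-z\|^2+\rho_1.$$

*Proof.* The quantities $w_j,a_j,b_j$ depend only on the first $j-1$ samples of the batch. The exponential factor in $g_j$ is the density of $\mathcal N(b_j,c^2I)$ with respect to $\mathcal N(0,c^2I)$. Given those samples, $g_j$ thus has mean $\nabla l_j$ and second moment at most $\exp(\|b_j\|^2/c^2)<3$. Consequently $\zeta_j=a_j(g_j-\nabla l_j)/(\eta m)$ are martingale differences with conditional second moments at most $3\nu/m$.

Let $f_j(x)=a_j\langle g_j,x\rangle/\eta+\frac14\|x-z\|^2$. The point $w_j$ minimizes the $(j/2)$-strongly convex function $\sum_{i<j}f_i+\frac14\|\cdot-z\|^2$ on $X$. Therefore
$$\min_X\sum_{i\le j}f_i\ \ge\ \min_X\sum_{i<j}f_i+f_j(w_j)-\frac{a_j^2\|g_j\|^2}{\eta^2j}.$$
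Sum over $j$, divide by $m$, and put $Y_j=\sum_{i\le j}\langle\zeta_i,w_i-z\rangle$. This gives
$$\frac{\operatorname{av}_ja_jl_j(w_j)-\bar l(x)}\eta+\frac14\operatorname{av}_j\|w_j-z\|^2\le\frac14\|x-z\|^2+\Big\langle\sum_j\zeta_j,x-z\Big\rangle-Y_m+\operatorname{av}_j\frac{a_j^2\|g_j\|^2}{\eta^2j}.$$
The last term has mean at most $3\nu(1+\ln m)$. The inner product is at most $\frac1{16}\|x-z\|^2+4\|\sum_j\zeta_j\|^2$, and $E\|\sum_j\zeta_j\|^2\le3\nu$.

To bound $Y_m$, let $B_j=\nu+\frac1m\sum_{i\le j}\|w_i-z\|^2$. This sequence is predictable and nondecreasing, so
$$E\frac{Y_j^2}{B_j}\le E\frac{Y_{j-1}^2}{B_{j-1}}+3\nu\,E\frac{B_j-B_{j-1}}{B_j}.$$
Hence $E[Y_m^2/B_m]\le3\nu\ln(1+1/\nu)$. Finally, $|Y_m|\le B_m/8+2Y_m^2/B_m$. Collecting terms gives the claim with $E\rho_1=O(\kappa\nu)=O(1/T)$. ∎

**Lemma 6.** The variable $\tau=r\|\hat\delta-\delta_{j^*}\|/\theta$ satisfies $E\tau^2\le4/\kappa^4$. There is also $\rho_2\ge0$ with $E\rho_2=O(\theta)$ such that
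$$\operatorname{av}_j\langle\delta_j,e_j\rangle\le\langle\hat\delta,e_{j^*}\rangle+\rho_2.$$

*Proof.* A probe of $j$ has mean $\delta_j$ and second moment at most $4$. The first claim follows from (5).

Follow the average of $\langle\delta_j,e_j\rangle$ over $\mathcal I$. It decreases only when the worse half is kept. The decrease is then at most half the absolute error in the estimated difference between the two halves. By (7), this error has variance at most $16r^2/m$, so the expected decrease is at most $2r/\sqrt m$. Let $\rho_2$ be the sum of these $\log_2m$ nonnegative decreases plus $\theta\tau$, and apply (5). ∎

The first proposition shows that successful runs are accurate, whatever the value of $N$.

**Proposition 1.** Let $\Xi=\sum_{\text{accepted}}(\|w_J-z\|^2+\|z^+-z\|^2)$. Then
$$E[\Delta\,\mathbf 1_{\text{success}}]=O(\eta),\qquad E\,\Xi=O(1).$$

*Proof.* In an accepted cycle, put $\zeta=\eta^{-1}\operatorname{av}_ja_j(g_j'-\nabla l_j)$ and $\hat l=\operatorname{av}_ja_jl_{q_j'}$. The optimality condition for $z^+$ and Young's inequality give, for $x\in X$,
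$$\frac{\bar l(z^+)-\hat l(x)}\eta\le\frac{\|z-x\|^2-\|z^+-x\|^2}2-\frac7{16}\|z^+-z\|^2+4\|\zeta\|^2+\Lambda(x),$$
where $\Lambda(x)=\langle\zeta,x-z\rangle+(\bar l(x)-\hat l(x))/\eta$. Step 5 uses new samples. Conditionally on everything before that step, $\Lambda$ is therefore an affine function with mean zero, $E\|\zeta\|^2\le\nu$, and $E\|\nabla\Lambda\|^2\le4\nu$.

Combine this inequality with (8), Lemma 5 at the point $z^+$, and Lemma 6. Since the cycle is accepted,
$$\begin{aligned}&\frac{\frac32(E_JP^+-P)-\hat l(x)}\eta+\frac{\operatorname{av}_j\|w_j-z\|^2+\|z^+-z\|^2}8\\&\qquad\le\frac{\|z-x\|^2-\|z^+-x\|^2}2+\Lambda(x)+4\|\zeta\|^2+\rho_1+\frac{\theta+\rho_2}\eta+2\operatorname{av}_ja_j.\end{aligned}$$
We sum over the accepted cycles, maximize over $x\in X$, and only then take expectations. By the martingale property,
$$E\max_X\sum\Lambda\le E\sum\Lambda(0)+E\Big\|\sum\nabla\Lambda\Big\|\le2\sqrt{T\nu}\le2.$$
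The terms $4\|\zeta\|^2$, $\rho_1$ and $(\theta+\rho_2)/\eta$ are nonnegative and have mean $O(1/T)$ per cycle. Also $\sum\operatorname{av}_ja_j=3(\Gamma_{\rm end}-\eta)\le4$, and initially $P\le2\eta$. With $\mathcal L=\sum\hat l$, we conclude that
$$E\Big[\frac{\frac32P_{\rm end}-\min_X\mathcal L}\eta+\frac\Xi8\Big]=O(1).$$
Here $P_{\rm end}\ge0$ and $\min_X\mathcal L\le0$, because $l_q\le F$ and $\min_XF=0$. This proves the bound on $\Xi$.

On success, the total weight in $\mathcal L$ is at least $3(1-\eta)\ge1$. Since $E_\beta Z(\beta)=S$, Jensen's inequality gives $P_{\rm end}\ge\Phi(S)\ge F(\hat x)$. Thus $\Delta\le P_{\rm end}-\min_X\mathcal L$. ∎

The singular values enter only in the next result.

**Proposition 2.** If $N\ge k+\sqrt{\lambda/\eta}$, a run succeeds with probability at least $1/2$.

*Proof.* Call an accepted cycle *full* if $a_J=\bar a$, and *short* otherwise. Let $n_1,n_2,n_3$ count the full, rejected and short cycles, respectively.

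*Full cycles.* Before $J$ is drawn, an accepted cycle has probability at most $\operatorname{av}_ja_j/\bar a=3(\Gamma^+-\Gamma)/\bar a$ of being full. Since $\Gamma^+\le\frac43\Gamma$,
$$En_1\le4\int_\eta^{4/3}\Big(\frac1x+\frac T{\kappa\sqrt x}\Big)dx=O(T/\kappa).$$
By Markov's inequality, Lemma 6 and Proposition 1, with probability at least $1/2$ we have simultaneously
$$n_1=O(T/\kappa),\qquad\sum_{\text{cycles}}\tau^2=O(T/\kappa^4),\qquad\Xi=O(1).\tag{10}$$
The rest of the proof is deterministic and assumes (10).

*Rejected cycles.* The hypothesis gives $\lambda r^2\le\theta/16$. In a rejected cycle, $\varrho:=\langle\hat\delta,e_{j^*}\rangle>\theta$ and $\langle\delta_{j^*},e_{j^*}\rangle\le\varrho+\theta\tau$. By (9),
$$\operatorname{dist}(y,\mathcal H_k)^2\le\frac2{\varrho^2}\Big(\frac{\theta^2}{128}+\frac{\theta(\varrho+\theta\tau)}8\Big)+2\tau^2\le\frac1{64}+\frac{1+\tau}4+2\tau^2\le\frac9{32}+3\tau^2.$$
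By (7), $\|y\|_{M^{-1}}\ge\langle y,e_{j^*}\rangle/\|e_{j^*}\|_M\ge1$. Furthermore $\|y\|\le2r/\theta+\tau$. The final value $M_*$ of $M$ thus satisfies
$$\ln\|M_*\|\le\ln\Big(1+\sum\|y\|^2\Big)=O(\kappa).$$
Since $9/32<\ln2$, Lemma 3 gives $n_2=O(k\kappa+T/\kappa^4)=O(T/\kappa^4)$.

*Short cycles.* Divide the cycles into consecutive blocks of length $\kappa^4$. Let $\mathcal H$ be spanned by the vectors $y$ of the rejected cycles and the values of $z$ at the start of each block. Then $\dim\mathcal H=O(T/\kappa^4)$. The matrix $M_*^{1/2}$ preserves $\mathcal H$ and is the identity on $\mathcal H^\perp$. The Cauchy–Schwarz inequality within each block gives
$$\sum_{\text{accepted}}\operatorname{dist}(w_J,\mathcal H)^2\le2\kappa^8\,\Xi.\tag{11}$$

Fix $\gamma=2^i\eta<1$ with an integer $i\ge0$, and consider the short cycles that start with $\gamma\le\Gamma<2\gamma$. For each of them put
$$\tilde y=\tfrac c3W_0^{-1/2}v_J,\qquad\text{where }W_0=\operatorname{diag}(c^2\eta^2,\ r^2\gamma M_*^{-1}).$$
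In such a cycle $\|v_J\|_{W^{-1}}=1$ and
$$W\succeq W_0^{1/2}\Big(I+\sum_{\text{earlier}}\tilde y\tilde y^T\Big)W_0^{1/2}.$$
So the vectors $\tilde y$ satisfy the hypothesis of Lemma 3 with $\alpha=c^2/9$. The bound on $\|M_*\|$ gives $\ln(1+\sum\|\tilde y\|^2)=O(\kappa)$. Since $a_J^2\le2\kappa^2\gamma/T^2$,
$$\operatorname{dist}(\tilde y,\mathbb R\times\mathcal H)^2=\frac{c^2a_J^2}{9r^2\gamma}\operatorname{dist}(w_J,\mathcal H)^2\le\frac{c^2T}{\kappa^{10}}\operatorname{dist}(w_J,\mathcal H)^2.$$
Apply Lemma 3 for each of the $O(\kappa)$ values of $\gamma$, add the results, and use (11). We obtain
$$\frac{c^2}{10}\,n_3\le O(T/\kappa^2)+\frac{2c^2T\,\Xi}{\kappa^2},$$
and hence $n_3=O(T/\kappa)$.

Altogether $n_1+n_2+n_3=O(T/\kappa)$, which is less than $T$ when $C_0$ is large. A run that stops before its $T$-th cycle is successful. ∎

We can now state the method in the original variables. Below, $C_1$ and then $C_2$ are chosen as sufficiently large absolute constants.

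**Algorithm 1 (RWS).** Given $\epsilon\in(0,GR]$ and an integer $N\ge1$:

1. Set $\mu=\epsilon/(2\Omega)$ and $\eta=\epsilon/(C_1GR)$.
2. Perform at most $\kappa$ independent runs, and return the output of the first successful one.
3. If none succeeds, return $\hat x=x_0$ and the single point $q_1=x_0$.

As in [14], $\hat u$ is an average of exact maximizers $u_\mu$ at query points. They are not needed to compute $\hat x$.

**Theorem 1.** Let Assumption 1 hold, and let $N\ge C_2N_*$ with $N_*$ given by (3). Algorithm 1 queries only points of $X$, and its output satisfies
$$0\le E[\psi(\hat x)-\phi(\hat u)]\le\epsilon.$$
With $\ell=\ln(2NGR/\epsilon)$, it uses at most $O(N\ell^8)$ iterations and
$$O\Big(N\ell^8+\frac{G^2D}{\sigma_d\epsilon^2}\,\ell^{18}\Big)$$
calls to the $\mathcal{SO}$.

*Proof.* In the original variables, the hypothesis of Proposition 2 reads
$$N\ge k+R\sqrt{\frac{C_1}\epsilon\Big(L_f+\frac{2s_{k+1}^2\Omega}{\sigma_\omega\epsilon}\Big)}.$$
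It holds for the minimizing $k$ in (3). The $i$-th run is therefore started with probability at most $2^{1-i}$. Step 3 is reached with probability at most $2^{-\kappa}\le\eta$, and then $\Delta\le GR$. By Proposition 1, $E\Delta=O(GR\eta)\le\epsilon/2$. Lemma 1 gives the bound on the gap.

There are at most $\kappa T$ cycles. Each uses at most $\log_2m+3=O(\kappa)$ batches of at most $2m$ calls. Since $m\le1+2\kappa^{16}/(T\eta^2)$ and $\kappa=O(\ell)$, both counts follow. ∎

Success is observable, so $N$ can be found by search.

**Corollary 1.** Suppose that only $X$, $\epsilon$, $\Omega$, $R$ and $G$ are known. An expected duality gap $\epsilon$ can still be reached with $\tilde O(N_*)$ iterations and $\tilde O(N_*+G^2R^2/\epsilon^2)$ calls in expectation.

*Proof.* Keep $\mu$ and $\eta$ as in Algorithm 1. For $i=1,2,\ldots$, perform a run with $N=\lceil2^{i/2}\rceil$ and tolerance $\eta/i^2$, and stop at the first success. Proposition 1 gives $E\Delta\le\sum_iO(GR\eta/i^2)\le\epsilon/2$.

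Proposition 2 applies whenever $2^{i/2}\ge iC_2N_*$. This holds for all $i\ge i_0$, where $2^{i_0/2}=\tilde O(N_*)$. Run $i\ge i_0$ is thus reached with probability at most $2^{i_0-i}$. Up to a fixed polynomial in $i+\ln(1/\eta)$, run $i$ uses $2^{i/2}$ iterations and $2^{i/2}+\eta^{-2}$ calls. Summing over $i$ proves the claim. ∎

The lower bound adapts the randomly rotated chain of Woodworth and Srebro [15]. The chain is placed in $A$, so that it stays hidden for every smoothing parameter.

**Theorem 2.** Fix $\bar s_1\ge\bar s_2\ge\cdots\ge0$, $L_f\ge0$, $D,\Omega>0$ and integers $N,m\ge1$. Put $K=N+1$, and let $n\ge K+32K^5m$ and $X=\{x\in\mathbb R^n:\|x\|^2\le2D\}$. Consider any randomized method that makes at most $N$ batches of at most $m$ calls at points of $X$ and returns $\hat x\in X$. Each call may use its own $\mu>0$ and receives the exact value and gradient of $\psi_\mu$. Then some problem (1) with these parameters, $\sigma_d=\sigma_\omega=1$, and $s_i\le\bar s_i$ for all $i$ satisfies
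$$E[\psi(\hat x)]-\psi^*\ge\frac{L_fD}{32K^2}+\frac{\bar s_K\sqrt{D\Omega}}{4K}.$$

*Proof.* Let $o_1,\ldots,o_K$ be a uniformly random orthonormal system. Put $b=\sqrt{2D/K}$, $\vartheta=b/(2K)$, and
$$\alpha_1(x)=b-\langle o_1,x\rangle,\qquad\alpha_i(x)=\langle o_{i-1}-o_i,x\rangle-\vartheta\quad(2\le i\le K).$$
The linear part of $\alpha=(\alpha_i)$ has norm at most $2$ and rank at most $K$. Take $U=[0,\sqrt{2\Omega/K}]^K$, $\omega(u)=\|u\|^2/2$, $d(x)=\|x\|^2/2$, and
$$f(x)=\frac{L_f}8\sum_i(\alpha_i(x))_+^2,\qquad\langle Ax,u\rangle-Q(u)=\frac{\bar s_K}2\langle\alpha(x),u\rangle.$$
This problem has the required parameters, and $\psi^*=\psi(b\sum_io_i)=0$. For every $\mu$, the function $\psi_\mu$ is a sum of $K$ terms. The $i$-th term and its gradient vanish wherever $\alpha_i\le0$.

Consider an auxiliary execution in which batch $t$ is answered using only the first $t$ terms, and regard the output as batch $K$. A point $x$ of batch $t$ depends only on $o_1,\ldots,o_{t-1}$ and the method's own randomness. Hence $E\langle o_i,x\rangle^2\le2D/(n-K)$ for $i\ge t$. By Markov's inequality and a union bound, all these inner products are at most $\vartheta/2$ in absolute value with probability at least $1-16K^5m/(n-K)\ge1/2$.

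On this event, $\alpha_i\le0$ at all points of batch $t$ for $i>t$, so the auxiliary and true executions coincide. Moreover,
$$\sum_i\alpha_i(\hat x)=b-\langle o_K,\hat x\rangle-(K-1)\vartheta\ge b/2.$$
It follows that $f(\hat x)\ge L_fD/(16K^2)$ and $h(\hat x)\ge\bar s_K\sqrt{D\Omega}/(2K)$. The claimed bound holds on average over the orthonormal system, hence for one such system. ∎

**Remark 1.** Suppose that a method reaches accuracy $\epsilon$ on this class in $N$ iterations. Theorem 2 and the choice $k=N$ in (3) give $N_*\le11(N+1)$, where $N_*$ is computed from the $\bar s_i$. Thus no dimension-free iteration bound for feasible queries improves on Theorem 1 by more than logarithmic factors, even without noise. The term $G^2R^2/\epsilon^2$ in the number of calls is also necessary when $\sigma$ is of the order of $G$ [11].

## 4 Application to support vector machines

The SVM model considered in [14] is
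$$\min_{\|x\|^2\le t}\ \lambda_1x^T\Sigma x+E\big[(1-y_\xi\langle z_\xi,x\rangle)_+\big].$$
Here $\lambda_1\ge0$, $y_\xi=\pm1$, and $\Sigma$ is the given covariance matrix of the feature vector $z_\xi$. Assume that $E\|z_\xi\|^2<\infty$.

To write the model in the form (1), let the dual variable be a function of the sample:
$$U=\{u\in L^2:0\le u\le1\},\quad(Ax)(\xi)=-y_\xi\langle z_\xi,x\rangle,\quad Q(u)=-Eu,\quad\omega(u)=\tfrac12Eu^2.$$
Then $\Omega=\frac12$, $D=t/2$, $\sigma_d=\sigma_\omega=1$ and $A^TA=E[z_\xi z_\xi^T]$. Assumption 1 holds with $\sigma^2=E\|z_\xi\|^2$ for
$$\nabla\Psi_\mu(x,\xi)=2\lambda_1\Sigma x-y_\xi z_\xi\min\{1,(1-y_\xi\langle z_\xi,x\rangle)_+/\mu\}.$$

The smooth part also benefits from spectral decay. Since $\Sigma\preceq A^TA$, the vector $\delta_f=2\lambda_1\Sigma(p-q)$ satisfies
$$\operatorname{dist}(\delta_f,\mathcal H_k)^2\le2\lambda_1s_{k+1}^2\langle\delta_f,p-q\rangle.$$
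Together with the bound for $h_\mu$ in the proof of Lemma 2, this gives (4) with $\lambda=s_{k+1}^2(2\lambda_1+1/\mu)$. The analysis of a run uses smoothness only through (4). RWS therefore needs
$$\tilde O\Big(\min_{k\ge0}\Big\{k+1+s_{k+1}\sqrt t\Big(\frac1\epsilon+\sqrt{\frac{\lambda_1}\epsilon}\Big)\Big\}\Big)$$
iterations.

Now fix $t$, $\lambda_1$ and $E\|z_\xi\|^2$. Since $s_i^2\le E\|z_\xi\|^2/i$, the count is always $\tilde O(\epsilon^{-2/3})$. If the eigenvalues of $E[z_\xi z_\xi^T]$ are $O(i^{-a})$ with $a>1$, it is $\tilde O(\epsilon^{-2/(2+a)})$. If they decay geometrically, it is polylogarithmic in $1/\epsilon$. In each case, $\tilde O(\epsilon^{-2})$ stochastic gradients suffice.

## 5 Concluding remarks

For every singular value profile, (3) is the dimension-free mini-batch complexity of problem (1) with feasible queries, up to logarithmic factors. It is attained with a near-optimal number of samples and without knowledge of $A$.

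These results concern oracle complexity, and we report no experiments. Each cycle performs about $m$ projections and linear solves, and the powers of the logarithm have not been optimized. When the spectrum is flat, the methods of [7, 13] remain preferable, since they avoid these logarithms and their leading sample term involves $\sigma$ rather than $G$.
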